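# HOW MANY NEIGHBORS SHOULD BE AVERAGED WHEN THE OFFLINE SOLUTIONS ARE EXACT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real-time decision can be made by solving an optimization problem offline on a grid of $n$ covariate values and then averaging the solutions at the $k$ grid points closest to the observed covariate. When these solutions are exact, the known bound on the optimality gap is smallest at $k=1$, where it has order $n^{-2/d}$. We show that, for smooth strongly convex problems, $k=1$ is suboptimal by a power of $n$ in every covariate dimension $d\ge2$. Taking $k\asymp n^{2/(d+3)}$ reduces the prediction interval of the gap, and its mean away from the boundary, to $O(n^{-4(d+1)/(d(d+3))})$. For the mean gap this exponent is sharp, and the order is exact if and only if $d\not\equiv3\pmod 4$. No quasi-uniform design does better on average over $k$. For the largest interior gap and $d\ge5$, the optimal order is $n^{-8/(3d)}$, attained at $k\asymp n^{1/3}$.

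## 1 INTRODUCTION

Simulation models are often too slow to be optimized after the covariates of a decision become known. The offline-simulation-online-application framework of Hong and Jiang (2019) moves this work to an earlier stage. Luo, Liang, and Hong (2024) apply it to strongly convex problems: they compute exact minimizers on a uniform grid and predict the minimizer at a new covariate. For the $k$ nearest neighbors (KNN) predictor they bound the optimality gap by $O(k^2n^{-2/d})$. Because the stored solutions carry no noise, they argue that the usual trade-off in $k$ disappears and suggest $k=1$. Lin, Luo, and Hong (2025) extend the framework to quasi-uniform designs and inexact solutions, and quote the rate $n^{-2/d}$ for exact ones.

In this paper we ask which $k$ is actually best for exact solutions on a grid. A trade-off survives. To first order, the prediction error is governed by the distance from the covariate to the centroid of its neighbors, and on a grid this distance decreases with $k$. The error caused by the curvature of the solution map increases with $k$.

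The closest statistical results concern independent random designs. Biau and Devroye (2015) treat noiseless KNN regression in that setting. In the error bound of Ayano (2011), the centroid contributes $n^{-2/d}k^{-(d-2)/d}$. Balancing this against a curvature term $(k/n)^{4/d}$, and ignoring the boundary, gives $n^{-4/(d+2)}$. Thus averaging exact values is known to help for random designs when $d\ge3$. We prove that on a grid the centroid contributes only $O(n^{-2/d}k^{-(d-1)/d})$. The resulting rate is faster than both $n^{-2/d}$ and $n^{-4/(d+2)}$ for every $d\ge2$. We also prove lower bounds, for the grid and for all quasi-uniform designs.

Our tools come from lattice point counting; see Schlie (2026) for a survey. Kendall (1948) introduced the Fourier analysis of the count in a randomly shifted ball. Brandolini et al. (2015) bound its $L^p$ norms, and Colzani, Gariboldi, and Gigante (2018) study thin shells. Parnovski and Sobolev (2001) found that the count behaves exceptionally when $d\equiv1\pmod4$, and Lemma 2 adapts their arguments. Lemma 3 uses the smoothing method of Hlawka (1950) and the circle method; compare Bentkus and Götze (1997). The first step of Theorem 4 follows the method of Beck (1987). These works prescribe the radius of the ball, whereas KNN prescribes the number of points in it. The main new steps, in Lemma 1 and Theorem 4, pass from the first setting to the second.

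Section 2 sets up the problem. Section 3 establishes the rates and the lower bounds. Section 4 gives exactly solvable examples, and Section 5 concludes.

## 2 PROBLEM SETTINGS AND ALGORITHM

Let $\mathscr X=[0,1]^d$ with $d\ge2$, and let $\theta^*(x)=\arg\min_{\theta\in\Theta}f(\theta,x)$. We write $|\cdot|$ for the Euclidean norm and also for the volume of a set. Constants in $O$, $\lesssim$ and $\asymp$ never depend on $n$ or $k$. We consider $1\le k\le\kappa n$, where $\kappa>0$ is a sufficiently small constant that may depend on the fixed data of each statement.

### 2.1 K Nearest Neighbors on a Grid

Divide $\mathscr X$ into $n$ cubes of side $h=n^{-1/d}$. Except in Section 3.5, the design consists of their centers. The offline stage computes $\theta^*$ at the design points. The online stage finds the $k$ design points $x_{(1)},\dots,x_{(k)}$ closest to $x$, with ties broken arbitrarily. The decision and its optimality gap are
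$$\hat\theta_k(x)=\frac1k\sum_{i=1}^k\theta^*(x_{(i)}),\qquad \Delta_k(x)=f(\hat\theta_k(x),x)-f(\theta^*(x),x).$$

Let $\omega$ be the volume of the unit ball, and put $R=(k/\omega)^{1/d}$ and $\sigma=R^{(d-1)/2}$. Our rates are expressed through
$$G(k)=n^{-2/d}k^{-(d-1)/d}+(k/n)^{4/d}\asymp h^2R^{1-d}+h^4R^4,\qquad \gamma=\frac{4(d+1)}{d(d+3)}.$$
We always have $G(k)\gtrsim n^{-\gamma}$, and $G(k)\asymp n^{-\gamma}$ exactly when $k\asymp n^{2/(d+3)}$.

### 2.2 Neighbors and Balls

Given a discrete set $P\subset\mathbb R^d$ and a point $u$, list the vectors $z-u$, $z\in P$, in order of length as $y_1,y_2,\dots$. Define
$$S_k(u)=\sum_{i\le k}y_i,\qquad c_k=S_k/k,\qquad N_r(u)=\#\{i:|y_i|\le r\},\qquad V_r=S_{N_r}.$$
Thus $c_k$ is the offset of the centroid of the neighbors. Clearly
$$|S_k-S_l|\le|k-l|\,|y_{\max(k,l)}|.\tag{1}$$

Until Section 3.5 we take $P=\mathbb Z^d$ and write $D_r=N_r-\omega r^d$. Comparing lattice points with the unit cubes centered at them gives $\big||y_k|-R\big|\le\sqrt d/2$. Hence the union of the unit cubes centered at $y_1,\dots,y_k$ differs from the ball of radius $R$ only within a shell of bounded width. Integrating over this union gives
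$$c_k=O(1),\qquad \frac1k\sum_{i\le k}y_iy_i^\top=\frac{R^2}{d+2}I+O(R).\tag{2}$$

Let $\chi_r$ be the indicator of $\{|y|\le r\}$, let $g_r(y)=y\chi_r(y)$, and write $e(t)=e^{2\pi it}$. With $\hat g(\xi)=\int g(y)e(-\xi\cdot y)\,dy$,
$$\hat\chi_r(\xi)=\frac{r^{d/2}}{|\xi|^{d/2}}J_{d/2}(2\pi r|\xi|),\qquad \hat g_r(\xi)=-i\xi\,\frac{r^{d/2+1}}{|\xi|^{d/2+1}}J_{d/2+1}(2\pi r|\xi|).$$
For $\nu\ge0$, the Bessel functions satisfy $|J_\nu(t)|\lesssim t^{-1/2}$ and $(t^{\nu+1}J_{\nu+1})'=t^{\nu+1}J_\nu$, as well as $J_\nu(t)=\sqrt{2/(\pi t)}\cos(t-\nu\pi/2-\pi/4)+O(t^{-3/2})$. Therefore, for $r,r'\asymp R$ and $\phi=(d+3)\pi/4$,
$$|\hat\chi_r|+R^{-1}|\hat g_r|\lesssim\sigma|\xi|^{-(d+1)/2},\tag{3}$$
$$|\hat\chi_r-\hat\chi_{r'}|+R^{-1}|\hat g_r-\hat g_{r'}|\lesssim\sigma|\xi|^{-(d+1)/2}\min(1,|r-r'||\xi|),\tag{4}$$
$$|\hat g_r|^2=\pi^{-2}r^{d+1}|\xi|^{-d-1}\big[\cos^2(2\pi r|\xi|-\phi)+O(1/(r|\xi|))\big].\tag{5}$$
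We use (4) together with the elementary bound
$$\sum_{m\in\mathbb Z^d\setminus\{0\}}|m|^{-d-1}\min(1,\delta|m|)^2\lesssim\delta.\tag{6}$$

## 3 RATE OF CONVERGENCE AND CHOICE OF K

We use the following conditions.

**Condition 1** The set $\Theta$ is compact and convex. The function $f$ is $C^4$ near $\Theta\times\mathscr X$ and uniformly strongly convex in $\theta$. Every $\theta^*(x)$ is an interior point of $\Theta$.

By the implicit function theorem, $\theta^*$ is then $C^3$. Let $A(x)$ be its Jacobian, let $L(x)$ be its componentwise Laplacian, and let $H(x)=\nabla^2_\theta f(\theta^*(x),x)$.

**Condition 2** The covariate $X$ has a continuous density $\rho$ on $\mathscr X$.

**Condition 3** The density $\rho$ vanishes near the boundary of $\mathscr X$.

**Condition 4** Neither $A(X)$ nor $L(X)$ is almost surely zero.

Condition 3 is not needed for the prediction interval. Condition 4 is needed only for lower bounds.

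### 3.1 The Centroid of the Neighbors

In this subsection, norms are taken over $u\in[0,1]^d$. Put $v_k=\|c_k\|_2^2$, $p=2+1/d$, and
$$\Psi(R)=\frac1{(\pi\omega)^2}\sum_{m\in\mathbb Z^d\setminus\{0\}}\frac{\cos^2(2\pi R|m|-\phi)}{|m|^{d+1}}.$$

**Lemma 1.** *We have $\|c_k\|_p\lesssim R^{(1-d)/2}$. Moreover, for some $\eta=\eta(d)>0$,*
$$v_k=R^{1-d}\big(\Psi(R)+O(R^{-\eta})\big).$$

*Proof.* By (2) we may assume that $R$ is large. The periodic functions $D_r$ and $V_r$ have mean zero, and their other Fourier coefficients are $\hat\chi_r(m)$ and $-\hat g_r(m)$. Since $p<2d/(d-1)$, the Hausdorff–Young inequality and (3) give
$$\|D_R\|_p+R^{-1}\|V_R\|_p\lesssim\sigma.$$
By (1), $|S_k-V_R|\lesssim R|D_R|$. Dividing by $k$ proves the first claim.

This bound on $S_k-V_R$ is as large as $V_R$ itself, so the second claim requires cancellation among the points counted by only one of the two sums. Put $\epsilon=\sigma^{-1/5}$. For integers $|j|\le\epsilon^{-2}$, define $r_j$ by $\omega r_j^d=k+j\epsilon\sigma$, and set
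$$Z_j=|D_{r_j}-D_R|+R^{-1}|V_{r_j}-V_R|.$$
Since $|r_j-R|\lesssim1/(\epsilon\sigma)$, Parseval's identity with (4) and (6) gives $\|Z_j\|_2^2\lesssim\sigma/\epsilon$.

If $|D_R(u)|\le\sigma/\epsilon$, choose $j$ with $|j\epsilon\sigma+D_R(u)|\le\epsilon\sigma$. Then
$$|N_{r_j}-k|=|j\epsilon\sigma+D_{r_j}|\le\epsilon\sigma+Z_j,$$
so (1) gives $|S_k-V_R|\lesssim R(\epsilon\sigma+\max_jZ_j)$. On the remaining set we use $|S_k-V_R|\lesssim R|D_R|$ and
$$\int D_R^2\,\mathbf 1\{|D_R|>\sigma/\epsilon\}\le(\epsilon/\sigma)^{p-2}\|D_R\|_p^p\lesssim\sigma^2\epsilon^{1/d}.$$
Bounding $\max_jZ_j^2$ by $\sum_jZ_j^2$, we obtain
$$\|S_k-V_R\|_2^2\lesssim R^2\big(\epsilon^2\sigma^2+\epsilon^{-3}\sigma+\epsilon^{1/d}\sigma^2\big)\lesssim R^{d+1}\epsilon^{1/d}.$$
Finally, Parseval's identity and (5) give $\|V_R\|_2^2/k^2=R^{1-d}(\Psi(R)+O(1/R))$. Since $\Psi$ is bounded, the second claim follows. □

**Lemma 2.** *If $d\not\equiv3\pmod4$, then $v_k\asymp R^{1-d}$. If $d\equiv3\pmod4$, then $v_k\gtrsim R^{1-d-\epsilon}$ for every $\epsilon>0$, but*
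$$\min_{K\le k\le2K}R^{d-1}v_k\to0\qquad\text{as }K\to\infty.$$

*Proof.* The map $u\mapsto u+c_k(u)$ is locally constant off a null set, so each $v_k$ is positive. It therefore suffices to consider large $k$.

Suppose $d\not\equiv3\pmod4$, so that $\cos\phi\ne0$. The identity $\cos(2t-\phi)+\cos\phi=2\cos t\cos(t-\phi)$ gives
$$|\cos(2t-\phi)|+2|\cos(t-\phi)|\ge|\cos\phi|.$$
With $t=2\pi R$, the terms $|m|=1$ and $|m|=2$ bound $\Psi$ away from zero. Lemma 1 gives the claim.

Suppose $d\equiv3\pmod4$. The numerators in $\Psi$ are now $\sin^2(2\pi R|m|)$. Fix an integer $s\ge1$ and let $F(j)=2R\sqrt{4j+1}$. Its $s$th forward difference at $j$ has absolute value $C_sR(4\zeta+1)^{1/2-s}$ for some $\zeta\in(j,j+s)$, where $C_s>0$. For large $R$, some integer $j\asymp R^{2/(2s-1)}$ puts this value in $[1/4,3/4]$. Then one of $F(j),\dots,F(j+s)$ is at distance at least $2^{-s-2}$ from $\mathbb Z$.

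Every positive integer congruent to 1 modulo 4 is a sum of three squares. Hence some $m$ with $|m|\lesssim R^{1/(2s-1)}$ has $\sin^2(2\pi R|m|)\gtrsim1$, and $\Psi(R)\gtrsim R^{-(d+1)/(2s-1)}$. Choosing $(d+1)/(2s-1)<\min(\epsilon,\eta)$ proves the lower bound.

As a uniform limit of trigonometric polynomials, $\Psi$ is uniformly continuous and almost periodic in Bohr's sense. Here $\Psi(0)=0$. So for each $\delta>0$, the set $\{\Psi<\delta\}$ meets every interval of some fixed length. As $K\to\infty$, the radii corresponding to $k\in[K,2K]$ span an interval of diverging length, with spacing tending to zero. Lemma 1 now gives the last claim. □

### 3.2 Mean Optimality Gap

**Theorem 1** Under Conditions 1–3, as $k/n\to0$,
$$\mathbb E\Delta_k(X)=C_Ah^2v_k+C_Lh^4R^4+o(h^2v_k+h^4R^4),$$
where
$$C_A=\frac{\mathbb E\operatorname{tr}(A^\top HA)}{2d},\qquad C_L=\frac{\mathbb E[L^\top HL]}{8(d+2)^2}.$$
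In particular $\mathbb E\Delta_k(X)\lesssim G(k)$. If Condition 4 also holds, then:

1. For $d\not\equiv3\pmod4$, $\mathbb E\Delta_k(X)\asymp G(k)$. The optimal order is $n^{-\gamma}$, and it is attained exactly when $k\asymp n^{2/(d+3)}$.
2. For $d\equiv3\pmod4$ and every $\epsilon>0$, $\;n^{-\gamma-\epsilon}\lesssim\min_{k\le\kappa n}\mathbb E\Delta_k(X)=o(n^{-\gamma})$.

*Proof.* Write $x=h(u+\frac12\mathbf 1)$ and $\mathcal E=\hat\theta_k(x)-\theta^*(x)$. Then $|\mathcal E|\lesssim hR$, and Condition 1 gives
$$\Delta_k\asymp|\mathcal E|^2,\qquad \Delta_k=\tfrac12\mathcal E^\top H\mathcal E\,(1+O(hR)).\tag{7}$$
If $x$ is farther than $h(R+\sqrt d)$ from the boundary, its neighbors are the points $x+hy_i$. Taylor's formula and (2) then give
$$\mathcal E=hA(x)c_k(u)+\frac{h^2R^2}{2(d+2)}L(x)+O(h^2R+h^3R^3).\tag{8}$$

Let $T^2=h^2v_k+h^4R^4$. The remainder in (8) is $o(T)$. Indeed, it is $o(h^2R^2)$ along subsequences with $k\to\infty$, and it is $o(h\sqrt{v_k})$ along subsequences with $k$ bounded.

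Substitute (8) into (7) and integrate. On each grid cell, replace $\rho,A,L,H$ by their values at the center. By uniform continuity, this changes the total by $o(T^2)$. Almost everywhere, $c_k$ commutes with permutations and sign changes of the coordinates. So on each cell it has mean zero and second moment matrix $(v_k/d)I$. The cross term therefore vanishes, and the other two terms are Riemann sums for the stated expression.

Condition 4 makes $C_A$ and $C_L$ positive. Lemma 2 then gives part 1 and the lower bound in part 2. For the upper bound in part 2, fix $\lambda>0$ and apply the last claim of Lemma 2 with $K=\lceil\lambda n^{2/(d+3)}\rceil$. This yields a $k$ with $\mathbb E\Delta_k(X)\lesssim(o(1)+\lambda^{4/d})n^{-\gamma}$, where the constant does not depend on $\lambda$. Let $\lambda\to0$. □

**Remark 1** Without Condition 3, the boundary layer where (8) is unavailable has probability $O(hR)$ and gap $O(h^2R^2)$. Thus $\mathbb E\Delta_k(X)\lesssim h^2R^{1-d}+h^3R^3$. Taking $k\asymp n^{1/(d+2)}$ gives $O(n^{-3(d+1)/(d(d+2))})$, which still improves on $n^{-2/d}$ by a power of $n$.

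### 3.3 Prediction Interval

Let $\Delta_{k,1-\alpha}$ be the $1-\alpha$ quantile of $\Delta_k(X)$. The interval $[0,\Delta_{k,1-\alpha}]$ is the prediction interval that Luo, Liang, and Hong (2024) estimate from an offline sample.

**Theorem 2** Under Conditions 1 and 2, $\Delta_{k,1-\alpha}\lesssim G(k)$ for each fixed $\alpha\in(0,1)$. Suppose also that Condition 4 holds, and that either $d\not\equiv3\pmod4$ or $k=1$. Then there is $\alpha_0>0$, independent of $n$ and $k$, such that $\Delta_{k,1-\alpha}\asymp G(k)$ for each fixed $\alpha\le\alpha_0$.

*Proof.* For any compact $W\subset(0,1)^d$, formulas (7) and (8) and Lemma 1 give
$$\mathbb E\big[\Delta_k(X)^{p/2}\mathbf 1\{X\in W\}\big]\lesssim G(k)^{p/2}.\tag{9}$$
Choosing $W$ with $\Pr\{X\notin W\}\le\alpha/2$ and applying Markov's inequality proves the upper bound.

For the lower bound, choose a continuous $0\le\psi\le1$, compactly supported in $(0,1)^d$, such that the density proportional to $\psi\rho$ satisfies Condition 4. Theorem 1 gives $\mathbb E[\psi\Delta_k]\ge2cG(k)$ for some $c>0$. By Hölder's inequality and (9),
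$$cG(k)\le\mathbb E\big[\psi\Delta_k\mathbf 1\{\Delta_k>cG(k)\}\big]\lesssim G(k)\Pr\{\Delta_k>cG(k)\}^{1-2/p}.$$
The last probability is therefore at least some constant $2\alpha_0>0$. □

### 3.4 Uniform Rate of Convergence

The improvement also holds at every interior covariate. Put $\beta=1$ for $d\ge5$, and $\beta=(d-1)/(d+1)$ for $d\le4$.

**Lemma 3.** *For every way of breaking ties, $\sup_u|c_k(u)|\lesssim R^{-\beta}$.*

*Proof.* We may assume that $R$ is large. By (1), it suffices to show $|D_R|+R^{-1}|V_R|\lesssim R^{d-1-\beta}$. This follows if, for $w(y)=1$ and for each $w(y)=2+y^{(j)}$, where $y^{(j)}$ is a coordinate of $y$,
$$R^{-d}\sum_{|z-u|\le R}w\Big(\frac{z-u}R\Big)-\int_{|y|\le1}w(y)\,dy=O(R^{-1-\beta})\tag{10}$$
uniformly in $u$.

Let $d\le4$. Take a smooth even probability density supported in the unit ball, and let $b_\epsilon$ be its rescaling to radius $\epsilon\le1$. The function $\tilde w=w(\cdot/R)$ is affine, and it is nonnegative on the ball of radius $2R$. Hence
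$$(\tilde w\chi_{R-\epsilon})*b_\epsilon\le\tilde w\chi_R\le(\tilde w\chi_{R+\epsilon})*b_\epsilon.$$
Poisson summation and (3) bound the error in (10) by $O(\epsilon/R+R^{-d}\sigma\epsilon^{-(d-1)/2})$. Take $\epsilon=R^{-\beta}$.

Let $d\ge5$. Without changing $w$ on $[-1,1]^d$, replace it by a product of nonnegative smooth functions $w_j$ supported in $(-2,2)$. Define
$$F(s)=R^{-d}\sum_{|z-u|^2\le s}w\Big(\frac{z-u}R\Big),\qquad F_0(s)=\int_{R^2|y|^2\le s}w(y)\,dy.$$
Then $F_0'\lesssim R^{-2}$. The transforms $\int e(ts)\,dF(s)$ and $\int e(ts)\,dF_0(s)$ are $\prod_jU_j(t)$ and $\prod_jI_j(t)$, where
$$U_j(t)=\frac1R\sum_{z\in\mathbb Z}w_j\Big(\frac{z-u_j}R\Big)e\big(t(z-u_j)^2\big),\qquad I_j(t)=\int w_j(y)e(tR^2y^2)\,dy.$$

By Dirichlet's theorem, write $t=a/q+\tau$ with $a,q$ coprime, $1\le q\le16R$ and $|\tau|\le1/(16qR)$. The discrete Fourier coefficients of $e(az^2/q)$ modulo $q$ are normalized Gauss sums, of modulus at most $\sqrt{2/q}$. Poisson summation therefore gives
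$$U_j(t)=\sum_{l\in\mathbb Z}\lambda_l\int w_j(y)\,e\Big(\tau R^2y^2+\frac{(l-2au_j)R}{q}y\Big)dy,\qquad|\lambda_l|\le\sqrt{2/q}.$$
On the support of $w_j$ we have $|2\tau R^2y|\le R/(4q)$. If $|l-2au_j|\ge1$, integration by parts bounds the integral by $O((|l-2au_j|R/q)^{-4})$. At most two integrals remain, and each is $O((1+R^2|\tau|)^{-1/2})$ by van der Corput's second derivative test. Since $1+R^2|\tau|\lesssim R/q$,
$$|U_j(t)|\lesssim q^{-1/2}(1+R^2|\tau|)^{-1/2}.\tag{11}$$
For $0\le t\le1/(16R)$, the same calculation with $a=0$ and $q=1$ gives $U_j=I_j+O(R^{-4})$. In particular, $F$ and $\lambda F_0$ have equal total mass for some $\lambda=1+O(R^{-4})$.

Esseen's smoothing inequality (Feller 1971, Section XVI.3) states that
$$\sup|F-\lambda F_0|\lesssim\sup\lambda F_0'+\int_0^1\Big|\prod_jU_j-\lambda\prod_jI_j\Big|\frac{dt}t.$$
For $t\le1/(16R)$, the difference of the products is $O(\min(R^2t,R^{-4}))$, so this range contributes $O(R^{-2})$. On the remaining range, $|I_j|\lesssim(R^2t)^{-1/2}$, so the second product contributes $O(R^{-d/2})$. There we also have $1\le a\le q$ and $t\ge a/(2q)$. By (11), the first product contributes at most a constant times
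$$\sum_{q\ge1}\sum_{a=1}^q\frac qa\,q^{-d/2}\int_{\mathbb R}\frac{d\tau}{(1+R^2|\tau|)^{d/2}}\lesssim R^{-2}\sum_{q\ge1}q^{1-d/2}\log(2q)\lesssim R^{-2}.$$
Evaluating $F-F_0$ at $s=R^2$ proves (10). □

**Theorem 3** Under Condition 1, for every compact $W\subset(0,1)^d$,
$$\sup_{x\in W}\Delta_k(x)\lesssim n^{-2/d}k^{-2\beta/d}+(k/n)^{4/d}.$$
For $d\le4$, taking $k\asymp n^{(d+1)/(3d+1)}$ gives $O(n^{-8/(3d+1)})$. For $d\ge5$, if Conditions 1–4 hold and $W$ is the support of $\rho$, the reverse inequality also holds. The optimal order is then $n^{-8/(3d)}$, attained exactly when $k\asymp n^{1/3}$.

*Proof.* The upper bound follows from (7), (8) and Lemma 3. Theorem 1 gives $\sup_W\Delta_k\gtrsim h^4R^4$, so it remains to prove $\sup_W\Delta_k\gtrsim h^2R^{-2}$.

Choose $x_0$ with $\rho(x_0)>0$ and $A(x_0)\ne0$. Choose a unit vector $v$ with $A(x_0)v\ne0$ that is orthogonal to no nonzero integer vector. For distinct lattice points $z,z'$ of length $O(R)$,
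$$|z-sv|^2-|z'-sv|^2=(|z|^2-|z'|^2)-2s(z-z')\cdot v.$$
The first term on the right is an integer. If $c$ is small and $0<s\le c/R$, the second has modulus strictly between 0 and 1. So the order of the neighbors is the same for all these $s$.

After translation, $\hat\theta_k$ is constant on a segment of direction $v$ and length $ch/R$ that starts at the design point closest to $x_0$. For large $n$ this segment lies in $W$, and $\theta^*$ varies along it by at least a constant times $h/R$. Now apply (7). □

### 3.5 Other Designs

Finally, we ask whether another space-filling design could do better than the grid.

**Definition 1** A family of $n$-point designs is quasi-uniform if, for a fixed $C_0\ge1$ and $h=n^{-1/d}$, every point of $\mathscr X$ is within $C_0h$ of the design and distinct design points are at least $h/C_0$ apart.

**Theorem 4** Let $f(\theta,x)=|\theta-(x,|x|^2)|^2$, with $\Theta$ a large ball in $\mathbb R^{d+1}$, and assume Condition 2. There is an integer $\Lambda$ such that, for every quasi-uniform design with constant $C_0$ and every $1\le K\le\kappa n$,
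$$\frac1K\sum_{k=K}^{\Lambda K}\mathbb E\Delta_k(X)\gtrsim G(K)\gtrsim n^{-\gamma}.$$
All constants depend only on $d$, $C_0$ and $\rho$.

Part 2 of Theorem 1 shows that this inequality can fail for an individual $k$, so some averaging is necessary.

*Proof.* We may assume that $K$ is large, since bounded $K$ is then covered by enlarging $\Lambda$ and reducing $\kappa$.

Rescale space by $1/h$. Let $W$ be the image of a fixed interior cube on which $\rho$ is bounded away from zero, so that $|W|\asymp n$. Add points outside the rescaled domain to obtain a set $P$ with separation at least $1/C_0$ and covering radius at most $C_0$ in $\mathbb R^d$. For small $\kappa$, this does not change the first $\Lambda K$ neighbors of any $u\in W$. Volume comparison gives $|y_k|\asymp k^{1/d}$ for $k\ge2$.

At $x=hu$ the prediction error is $\big(hc_k,\;2hx\cdot c_k+h^2k^{-1}\sum_{i\le k}|y_i|^2\big)$. Hence
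$$\Delta_k\gtrsim h^2|c_k|^2+h^4k^{4/d}.$$
In this proof let $R=C_1K^{1/d}$, with $C_1$ chosen so that $N_R\ge K$ everywhere, and let $\sigma^2=R^{d-1}$. It suffices to prove
$$\sum_{k=K}^{\Lambda K}\int_W|S_k|^2\,du\gtrsim R^{2d+1}|W|.\tag{12}$$

For $Q\subset P$, let $\mu_Q$ be its counting measure. Norms are now taken over $\mathbb R^d$. If $Q$ is finite and $b$ is supported in $\{|y|\le1/(3C_0)\}$, then
$$\int|\hat b|^2|\hat\mu_Q|^2=\|b*\mu_Q\|_2^2=\|b\|_2^2\,\#Q.\tag{13}$$
Applying (13) to modulations of one sufficiently narrow bump shows that the integral of $|\hat\mu_Q|^2$ over any unit cube is $O(\#Q)$.

*Step 1: a lower bound for balls.* We show that
$$\int_R^{2R}\!\!\int_W|V_r|^2\,du\,dr\gtrsim R^{d+2}|W|.\tag{14}$$
Fix a nonzero smooth $b_0$ with support as in (13), and let $b$ be the $d$th power of the Laplacian applied to $b_0$. By (3), $|\hat b\hat g_r|\lesssim R\sigma(|\hat b_0|+|\hat b|)$. Thus
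$$\|b*g_r*\mu_Q\|_2^2\lesssim R^{d+1}\#Q.\tag{15}$$
Applying (13) to $b_0$ and to the first derivatives of $b$ shows that the regions $|\xi|<a$ and $|\xi|>1/a$ contribute $O((a^{4d}+a^2)\#Q)$ to $\int|\hat b|^2|\hat\mu_Q|^2$. For a small fixed $a$, at least half of this integral therefore comes from $a\le|\xi|\le1/a$. On that annulus, (5) gives $\int_R^{2R}|\hat g_r|^2dr\gtrsim R^{d+2}$. Hence
$$\int_R^{2R}\|b*g_r*\mu_Q\|_2^2\,dr\gtrsim R^{d+2}\#Q.$$

Take $Q=P\cap W$, so that $\#Q\asymp|W|$. At points of $W$ farther than $2R+1$ from $\partial W$, the convolution equals $-b*(V_r\mathbf 1_W)$. Elsewhere it involves only the $O(hR|W|)$ points of $Q$ within $4R+2$ of $\partial W$. Young's inequality and (15) give
$$\|b*g_r*\mu_Q\|_2^2\lesssim\int_W|V_r|^2+R^{d+1}\,hR\,|W|.$$
For small $\kappa$ the factor $hR$ is small, and (14) follows.

*Step 2: thin shells rarely contain too few points.* We show that there are $c_1,\delta_0>0$ such that, for $r\in[R,2R]$ and $\delta>0$,
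$$\big|\{u\in W:N_{r+\delta}-N_r<c_1\sigma^2\delta\}\big|\lesssim\frac{|W|}{\sigma^2\delta}\,\mathbf 1\{\delta<\delta_0\}.\tag{16}$$
For $\delta\ge\delta_0=4C_0$, the balls of radius $C_0$ around the points of the shell cover a concentric shell of width $\delta/2$. So the set in (16) is empty when $c_1$ is small.

Let $\delta<\delta_0$. Let $\zeta$ be the uniform density on the closed ball of radius $C_0$, so that $\zeta*\mu_P\gtrsim1$. Take a smooth compactly supported $\psi$ with integral one and vanishing moments of orders $1,\dots,d$. Put
$$\psi_\ell=\ell^{-d}\psi(\cdot/\ell),\qquad\Gamma=\zeta+\psi_\ell-\psi_\ell*\zeta.$$
Separation gives $|\nabla(\psi_\ell*\mu_P)|\lesssim1/\ell$ for $\ell\ge1$. So we can fix $\ell$ large enough that $\Gamma*\mu_P\gtrsim1$ everywhere. Also,
$$|1-\hat\Gamma|=|1-\hat\zeta||1-\hat\psi_\ell|\lesssim\min(1,|\xi|^d).$$

With $s=\chi_{r+\delta}-\chi_r\ge0$, we have
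$$N_{r+\delta}-N_r=s*\Gamma*\mu_P+(s-s*\Gamma)*\mu_P.$$
The first term is at least $2c_1\sigma^2\delta$ when $c_1$ is small. On $W$, the second term involves only $O(|W|)$ points. By Plancherel's identity, the unit cube bound, (4) and (6), its squared $L^2(W)$ norm is at most a constant times
$$|W|\sum_{m\in\mathbb Z^d}\ \sup_{m+[0,1]^d}|\hat s|^2|1-\hat\Gamma|^2\lesssim|W|\sigma^2\delta.$$
Chebyshev's inequality proves (16).

*Step 3: from radii to numbers of neighbors.* Choose $\Lambda$ and $C_2$ so that $2N_{2R}\le\Lambda K$ and $|y_k|\le C_2R$ for all $k\le\Lambda K$. For $t=1,2,4,\dots$, define
$$\Omega_t=\{(u,r)\in W\times[R,2R]:2C_2Rt\le|V_r(u)|<4C_2Rt\},$$
$$M_t(u)=\#\{k\in[K,\Lambda K]:C_2Rt\le|S_k(u)|<5C_2Rt\}.$$
On $\Omega_t$ we have $t\le N_r$, because $|V_r|\le C_2RN_r$. By (1), all $t$ indices in $(N_r,N_r+t]$ are then counted by $M_t(u)$.

Let $B\ge1/c_1$ and $\delta_t=Bt/\sigma^2$. Call $(u,r)\in\Omega_t$ *good* if $N_{r+\delta_t}-N_r\ge t$. For fixed $u$, good radii at least $\delta_t$ apart give disjoint blocks of $t$ indices. A maximal such family has at most $M_t/t$ members, so the good radii have measure at most $2\delta_tM_t/t=2B\sigma^{-2}M_t$. Each $k$ is counted for at most three values of $t$. The contribution of all good pairs to (14) is therefore at most a constant times
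$$B\sigma^{-2}\int_W\sum_tR^2t^2M_t\,du\lesssim B\sigma^{-2}\sum_{k=K}^{\Lambda K}\int_W|S_k|^2\,du.$$

By (16), the other pairs of $\Omega_t$ have measure $O(R|W|/(Bt))$, and they occur only when $t<\delta_0\sigma^2/B$. Summed over dyadic $t$, they contribute $O(R^{d+2}|W|/B^2)$. Pairs outside all $\Omega_t$ contribute $O(R^3|W|)$. None of these constants depends on $B$.

Fix $B$ large. Since $d\ge2$ and $R$ is large, the good pairs account for at least half of the lower bound in (14). This proves (12). □

## 4 EXAMPLES

The gain from averaging already appears at $k=2$. For $u$ uniform on $(-\frac12,\frac12)^d$, the closest lattice point is the origin, so $v_1=d/12$. The second closest is the signed unit vector along the coordinate of $u$ with the largest modulus $M$. Thus $|c_2|^2=|u|^2-M+\frac14$, and $\mathbb EM=d/(2(d+1))$. Under Conditions 1–3 with $C_A>0$, Theorem 1 gives
$$\lim_{n\to\infty}\frac{\mathbb E\Delta_2(X)}{\mathbb E\Delta_1(X)}=1-\frac{3(d-1)}{d(d+1)}.$$
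This limit depends on neither the objective nor the covariate distribution. In dimensions 2 and 3, a second neighbor halves the mean gap. Table 1 lists these ratios with the exponents discussed above.

Table 1: Exponents $r$ in the rate $n^{-r}$, and the effect of a second neighbor.

| | $d=2$ | $d=4$ | $d=6$ | $d=8$ |
|---|---|---|---|---|
| Grid, $k=1$ | 1 | 0.500 | 0.333 | 0.250 |
| Random design, $4/(d+2)$ | 1 | 0.667 | 0.500 | 0.400 |
| Grid, Theorems 1 and 2 | 1.200 | 0.714 | 0.519 | 0.409 |
| Grid, largest interior gap, Theorem 3 | $\ge8/7$ | $\ge8/13$ | 0.444 | 0.333 |
| Limit of $\mathbb E\Delta_2/\mathbb E\Delta_1$ | 1/2 | 11/20 | 9/14 | 17/24 |

De Jong's function $f=|\theta-x|^2$, one of the test problems of Luo, Liang, and Hong (2024), shows the roles of curvature and of the boundary. Here $L=0$, and $\Delta_k=h^2|c_k|^2$ away from the boundary. Taking $k=\lfloor\kappa n\rfloor$ in the proof of Theorem 2 gives a prediction interval of length $O(n^{-1-1/d})$ in every dimension. At a corner of $\mathscr X$, however, all neighbors lie in one orthant and the gap has order $(k/n)^{2/d}$. For the largest gap over the closed cube, bounded $k$ remains best.

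## 5 CONCLUSIONS

Exact offline solutions still leave a trade-off in $k$, with lattice point discrepancy in the role usually played by noise. The optimal number of neighbors depends on the criterion. It has order $n^{2/(d+3)}$ for the interior mean gap, up to a subpolynomial factor when $d\equiv3\pmod4$. It has order $n^{1/3}$ for the largest interior gap when $d\ge5$.

These results are asymptotic and concern the unweighted KNN predictor; higher-order methods such as kernel ridge regression can converge faster. We have not determined the sharp uniform rate for $d\le4$, or a lower bound for the prediction interval at every level and in every dimension. Theorem 4 also leaves room for a design tailored to a single value of $k$.
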